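# Minimax Mean-Squared Error Estimation of Multichannel Signals Over All Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a complex linear model with $N$ channels in which the nominal transfer matrix, its norm-bounded perturbation and the noise covariance are block circulant, and each input obeys a weighted norm bound. Beck, Eldar and Ben-Tal showed that the *linear* estimator with the smallest worst-case mean-squared error (MSE) solves a semidefinite program (SDP). We compare this estimator with *all* estimators when the noise distribution is unknown apart from its mean and covariance.

Suppose first that the inputs and the perturbation are random, with an arbitrary distribution on their constraint sets, and that the noise, which may depend on them, has zero conditional mean and the prescribed overall covariance. We prove that the SDP estimator is then exactly minimax. For deterministic inputs and perturbations, it is minimax within a factor $2$ if the channel is known, and within $\min\{2N,\,N+6\sqrt N,\,3\sqrt\kappa+4\}$ if it is uncertain. Here $\kappa$ is the largest condition number of the Fourier components of the noise covariance, so the factor is at most $7$ for white noise. An explicit nonlinear estimator shows that the worst-case order $\min\{N,\sqrt\kappa\}$ is sharp.

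## 1 Introduction

Antenna arrays, microphone arrays and multiband imaging systems record noisy mixtures of several signals. The designer of such a system often knows only a bound on the size of each input, an approximation of the mixing channel, and the covariance of the noise. It is then natural to judge an estimator by its largest MSE over all situations consistent with this information.

For a single channel, Eldar, Ben-Tal and Nemirovski [4] found the best linear estimator under this criterion by semidefinite programming. Beck, Eldar and Ben-Tal [1, Theorems 4.2 and 4.3] obtained an exact SDP for block circulant systems with a separate bound on each input; see also [2, 3]. These results do not say how much a nonlinear estimator could gain.

For a known channel, this question has a long history. Linear estimators are nearly minimax for direct Gaussian observations of ellipsoids and boxes [5, 6]. For indirect observations, the closest results are those of Juditsky and Nemirovski [7, 8]. They cover a wide family of signal sets, including products of ellipsoids, and [8] allows any noise with bounded covariance. Their suboptimality factors grow logarithmically with the size of the problem, and their lower bounds hold already for Gaussian noise. For uncertain channels, Bekri, Juditsky and Nemirovski [9] design linear and polyhedral estimators by minimizing upper bounds on the risk. We know of no earlier comparison with all estimators under block circulant uncertainty.

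Exact optimality of linear rules is known in other settings. These include the nonparametric problems of Hodges and Lehmann [10] and worst-case recovery under two ellipsoidal constraints [11, 12]. It is also classical that the Wiener estimator is minimax when only second moments are prescribed (see [13] for an extension). The usual proof takes a Gaussian input, which violates any norm bound.

In this paper we remove the restriction to linear estimators from the main theorem of [1]. As in [1], all data are complex. The worst-case MSE of a linear estimator is the same for random and for deterministic inputs, but for nonlinear estimators the two formulations differ, and we treat both.

In the *random* formulation the noise has zero mean given the input and the perturbation, and only its overall covariance is prescribed. Here the SDP estimator is exactly minimax among all estimators. In the *deterministic* formulation the noise has the prescribed covariance for every input and perturbation. Here exact optimality can fail, and we show that the largest possible loss has order $\min\{N,\sqrt\kappa\}$. For a known channel, or for white noise, the loss is bounded by an absolute constant. Thus, for block circulant systems with unspecified noise distribution, we remove the logarithmic factor of [7, 8] and allow an uncertain channel.

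Section 2 defines the two formulations. Section 3 collects facts on block circulant matrices and constructs a martingale that ends on the intersection of two quadrics. In Section 4 we use it to build a least favorable distribution. Section 5 treats deterministic inputs, including perturbations that are not block circulant. The examples in Section 6 show that a constant factor is impossible if the noise is required to be Gaussian, and that the order $\min\{N,\sqrt\kappa\}$ is attained.

## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $(\cdot)^\dagger$ for the pseudoinverse. Channel and frequency indices run over $0,\dots,N-1$ and are taken modulo $N$. A matrix $A$ is block circulant if its $(k,i)$ block has the form $A_{i-k}$. Its Fourier components are $\widehat A_j=\sum_i\omega^{ij}A_i$, where $\omega=e^{-2\pi\sqrt{-1}/N}$.

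The observation is

$$y=(H+\Delta)x+w. \tag{1}$$

Here $H$ is a known block circulant matrix with $n\times m$ blocks, and $w$ has a known block circulant covariance $C\succeq0$. For given $T\succ0$ and $L>0$, the input lies in

$$\mathcal X=\{x=(x_0,\dots,x_{N-1})\in\mathbb C^{mN}:\ \|x_k\|_T\le L\text{ for all }k\},\qquad \|v\|_T^2=v^*Tv.$$

The perturbation $\Delta$ is block circulant and lies in a set $\mathcal U$, which is one of the two sets of [1]:

- In the *general model*, $\|\Delta_i\|\le\rho_i$ for all $i$. We put $\widehat\rho_j=\sum_i\rho_i$.
- In the *symmetric model*, $\Delta_1=\dots=\Delta_{N-1}$, $\|\Delta_0\|\le\rho_0$ and $\|\Delta_1\|\le\rho_1$, and $H$ and $C$ have the same block pattern. We put $\widehat\rho_0=\rho_0+(N-1)\rho_1$, and $\widehat\rho_j=\rho_0+\rho_1$ for $j\ne0$.

The linear minimax MSE is

$$R_{\rm lin}=\min_G\ \max_{x\in\mathcal X,\,\Delta\in\mathcal U}\ \left\{\|x-G(H+\Delta)x\|^2+\operatorname{Tr}(GCG^*)\right\}. \tag{2}$$

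The minimum is attained, because it is the squared distance from a point to a finite-dimensional subspace of a normed space. The same is true if $G$ is required to be block circulant.

Theorems 4.2 and 4.3 of [1], stated there for $H$ of full column rank, show that (2) has a block circulant solution. Its Fourier components are found by minimizing $NL^2\tau+\sum_j\operatorname{Tr}(\widehat G_j\widehat C_j\widehat G_j^*)$ over $\tau,\lambda_j,\widehat G_j$ subject to

$$\begin{pmatrix}\tau I-\lambda_jT^{-1}&T^{-1/2}(I-\widehat G_j\widehat H_j)^*&0\\ (I-\widehat G_j\widehat H_j)T^{-1/2}&I&-\widehat\rho_j\widehat G_j\\ 0&-\widehat\rho_j\widehat G_j^*&\lambda_jI\end{pmatrix}\succeq0\quad\text{for all }j .$$

We call $Gy$ the *SDP estimator*. We need this result only as a means of computing $G$. Our theorems apply to every block circulant solution of (2) and require no rank assumption.

Now let $f$ range over all Borel maps from $\mathbb C^{nN}$ to $\mathbb C^{mN}$. For deterministic inputs the minimax MSE is

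$$R_{\rm det}=\inf_f\ \sup_{x\in\mathcal X,\,\Delta\in\mathcal U}\ \ \sup_{Ew=0,\ Eww^*=C}E\|f(y)-x\|^2 . \tag{3}$$

For random inputs, call a joint distribution of $(x,\Delta,w)$ *admissible* if

$$x\in\mathcal X\text{ and }\Delta\in\mathcal U\text{ almost surely},\qquad E(w\mid x,\Delta)=0,\qquad Eww^*=C. \tag{4}$$

Define $R_{\rm rand}=\inf_f\sup E\|f(y)-x\|^2$, with the supremum over admissible distributions. Note that (4) allows the conditional covariance of $w$ to depend on $(x,\Delta)$.

Under (4), the MSE of $Gy$ is the expectation of the expression in braces in (2). Its worst-case MSE is therefore the same in both formulations, and

$$R_{\rm det}\le R_{\rm rand}\le R_{\rm lin}. \tag{5}$$

Finally, let

$$\kappa=\max_j\ \lambda_{\max}(\widehat C_j)/\lambda_{\min}(\widehat C_j),$$

with $\kappa=\infty$ if $C$ is singular. If $C\succ0$ and its blocks are multiples of the identity, then $\kappa=1$, however strongly the channels are correlated. This includes white noise, and every $C\succ0$ when $n=1$.

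## 3 Block Circulant Matrices and Martingales on Quadrics

### 3.1 Fourier Components

Define $F_jv=N^{-1/2}(v,\omega^jv,\dots,\omega^{(N-1)j}v)$ for vectors $v$ of any length. The maps $F_j$ are isometries, and their ranges form an orthogonal decomposition of the whole space. A block circulant matrix satisfies

$$AF_j=F_j\widehat A_j,\qquad A=\sum_jF_j\widehat A_jF_j^*,$$

and every choice of the components $\widehat A_j$ defines such a matrix.

We use the notation

$$\mathcal S=\{(x,\Delta x):x\in\mathcal X,\ \Delta\in\mathcal U\},\qquad \Phi_j(v,u)=(F_jv,F_ju),\qquad \gamma^2=\frac{NL^2}{\lambda_{\min}(T)} .$$

We also fix an eigenvector $v_\star$ of $T$ with $\|v_\star\|_T^2=NL^2$ and $\|v_\star\|=\gamma$. The first two parts of the next lemma are the facts underlying Lemmas 4.1 and 4.3 of [1].

**Lemma 3.1** *In both models the following hold.*

1. *If $x\in\mathcal X$ and $\Delta\in\mathcal U$, then $\sum_j\|F_j^*x\|_T^2\le NL^2$, $\|x\|\le\gamma$ and $\|\widehat\Delta_j\|\le\widehat\rho_j$.*
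2. *If $\|v\|_T^2\le NL^2$ and $\|u\|\le\widehat\rho_j\|v\|$, then $\Phi_j(v,u)\in\mathcal S$.*
3. *If $G$ is block circulant and $\|x-G(H+\Delta)x\|^2\le b$ on $\mathcal X\times\mathcal U$, then $\widehat\rho_j\gamma\|\widehat G_j\|_2\le\sqrt b$ for all $j$.*

**Proof:** See Appendix A. □

### 3.2 A Martingale Ending on Two Quadrics

Sturm and Zhang [14] decompose a positive semidefinite matrix into rank-one terms on which a given quadratic form is constant. Huang and Zhang [15] show that two forms can be handled over $\mathbb C$. We need a version in which the coordinates along a prescribed ordered list of vectors are also martingale differences.

**Lemma 3.2** *Let $M_1,M_2$ be Hermitian matrices with a positive definite real linear combination. Let $e_1,\dots,e_r$ be nonzero vectors and $Z=\sum_ie_ie_i^*$. Then there are finitely valued complex random variables $\xi_1,\dots,\xi_r$ with*

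$$E(\xi_i\mid\xi_1,\dots,\xi_{i-1})=0,\qquad E(|\xi_i|^2\mid\xi_1,\dots,\xi_{i-1})=1, \tag{6}$$

*such that every value of $z=\sum_i\xi_ie_i$ satisfies $z^*M_lz=\operatorname{Tr}(M_lZ)$ for $l=1,2$.*

**Proof:** See Appendix B. □

By (6), given $\xi_1,\dots,\xi_\ell$, the remainder $\sum_{i>\ell}\xi_ie_i$ has mean zero and covariance $\sum_{i>\ell}e_ie_i^*$.

## 4 Minimax MSE Estimator for Random Inputs

We first bound $R_{\rm lin}$ by a problem involving only second moments. We then realize the value of that problem by an admissible distribution.

### 4.1 The Dual Problem

For vectors $z=(v,u)\in\mathbb C^m\times\mathbb C^n$, define

$$B=(I\ \ 0),\qquad A_j=(\widehat H_j\ \ I),\qquad M=\begin{pmatrix}T&0\\0&0\end{pmatrix},\qquad W_j=\begin{pmatrix}-\widehat\rho_j^{\,2}I&0\\0&I\end{pmatrix}.$$

Since $M+\epsilon W_j\succ0$ for small $\epsilon>0$, Lemma 3.2 applies to the pair $M,W_j$. Let $\mathcal Z$ be the compact convex set of tuples $Z=(Z_0,\dots,Z_{N-1})$ satisfying

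$$Z_j\succeq0,\qquad \operatorname{Tr}(W_jZ_j)\le0,\qquad \sum_j\operatorname{Tr}(MZ_j)\le NL^2 .$$

For block circulant $G$, put

$$\Psi(G,Z)=\sum_j\operatorname{Tr}\left((B-\widehat G_jA_j)Z_j(B-\widehat G_jA_j)^*+\widehat G_j\widehat C_j\widehat G_j^*\right).$$

Given $x\in\mathcal X$ and $\Delta\in\mathcal U$, let $z_j=(F_j^*x,\widehat\Delta_jF_j^*x)$. By Lemma 3.1 the tuple $(z_jz_j^*)$ belongs to $\mathcal Z$, and the value of $\Psi$ at this tuple is the MSE of $Gy$. The function $\Psi$ is continuous, convex in $G$ and affine in $Z$, and $\mathcal Z$ is compact. The minimax theorem [16] therefore gives

$$R_{\rm lin}\le\inf_{G\text{ block circulant}}\ \max_{Z\in\mathcal Z}\Psi=\max_{Z\in\mathcal Z}\ \inf_{G\text{ block circulant}}\Psi=:D. \tag{7}$$

From now on $Z$ denotes a maximizer. Let $Y_j=A_jZ_jA_j^*+\widehat C_j$. The range of $A_jZ_j$ lies in that of $Y_j$, so the inner infimum is attained at $\widehat G_j=BZ_jA_j^*Y_j^\dagger$. Hence

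$$D=\sum_jD_j,\qquad D_j=\operatorname{Tr}(BP_jB^*),\qquad P_j=Z_j-Z_jA_j^*Y_j^\dagger A_jZ_j. \tag{8}$$

Choose a probability vector $(q_j)$ with $\operatorname{Tr}(MZ_j)\le q_jNL^2$, and let $J$ be a random frequency with this distribution. If $q_j=0$, then $Z_j=P_j=0$.

**Lemma 4.1** *For each $j$ there are nonzero vectors $e_1,\dots,e_r$ and numbers $1\ge\theta_1\ge\dots\ge\theta_r\ge0$ such that*

$$Z_j=\sum_ie_ie_i^*,\qquad P_j=\sum_i(1-\theta_i)e_ie_i^* .$$

*The vectors $a_i=A_je_i$ vanish when $\theta_i=0$, and*

$$A_jP_jA_j^*\preceq\sum_{i:\,\theta_i>0}(\theta_i^{-1}-1)\,a_ia_i^*\preceq\widehat C_j . \tag{9}$$

**Proof:** See Appendix C. □

### 4.2 A Least Favorable Distribution

We place the martingale of Lemma 3.2 at a random frequency. The noise erases all of its increments after a random time and amplifies the earlier ones so that the mean is preserved. This device is known as unbiased random truncation in Monte Carlo simulation [17].

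**Theorem 4.1 (Minimaxity Among All Estimators)** *Consider the complex model (1), general or symmetric, with arbitrary $T\succ0$ and $C\succeq0$. There is a finitely supported distribution satisfying (4) under which every estimator has MSE at least $R_{\rm lin}$. Moreover,*

$$R_{\rm rand}=R_{\rm lin}=D,$$

*and (2) has a block circulant solution. In particular, the SDP estimator is minimax among all estimators over the class (4).*

**Proof:** We construct the input and the perturbation, then the noise, and finally bound the MSE.

Draw $J$. Given $J=j$, take $e_i,\theta_i,a_i$ from Lemma 4.1, and let $z=(v,u)=\sum_i\xi_ie_i$ be given by Lemma 3.2 for the pair $M,W_j$. Then

$$\|v\|_T^2=\operatorname{Tr}(MZ_j)\le q_jNL^2,\qquad \|u\|^2-\widehat\rho_j^{\,2}\|v\|^2=\operatorname{Tr}(W_jZ_j)\le0 .$$

By Lemma 3.1 we can choose $x\in\mathcal X$ and $\Delta\in\mathcal U$, as functions of $(J,\xi)$, with $(x,\Delta x)=q_j^{-1/2}\Phi_jz$. Thus

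$$x=q_j^{-1/2}F_j\sum_i\xi_iBe_i,\qquad (H+\Delta)x=q_j^{-1/2}F_j\sum_i\xi_ia_i .$$

Next, given $J=j$, draw $\ell\in\{0,\dots,r\}$ independently of $\xi$ with $\Pr(\ell\ge i)=\theta_i$. This is possible because the $\theta_i$ are nonincreasing. Put

$$w'=q_j^{-1/2}F_j\sum_{i:\,\theta_i>0}\left(\frac{\mathbf 1\{i\le\ell\}}{\theta_i}-1\right)\xi_ia_i .$$

The factor in parentheses has mean zero and variance $\theta_i^{-1}-1$, so $E(w'\mid J,\xi)=0$. The $\xi_i$ are orthonormal, and (9) gives

$$Ew'w'^*\preceq\sum_jF_j\widehat C_jF_j^*=C .$$

Let $w''$ be independent of everything else, with mean zero and covariance $C-Ew'w'^*$. We take it to be the square root of this matrix applied to a vector of independent random signs. With $w=w'+w''$, the triple $(x,\Delta,w)$ is finitely supported and admissible.

The observation is now

$$y=q_j^{-1/2}F_j\sum_{i\le\ell}\theta_i^{-1}\xi_ia_i+w'',$$

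which is a function of $(J,\ell,\xi_1,\dots,\xi_\ell,w'')$. By (6), the conditional covariance of $x$ given these variables has trace $q_j^{-1}\sum_{i>\ell}\|Be_i\|^2$. Averaging over $\ell$ gives

$$q_j^{-1}\sum_i(1-\theta_i)\|Be_i\|^2=D_j/q_j .$$

Averaging over $J$ shows that every function of $y$ has MSE at least $D$. Hence $R_{\rm rand}\ge D$, and (5) and (7) give $R_{\rm rand}=R_{\rm lin}=D$. Equality in (7) also shows that restricting $G$ to be block circulant does not increase the value of (2). □

## 5 Minimax MSE Estimator for Deterministic Inputs

The noise constructed above is not allowed in (3), since its conditional covariance depends on the input. We replace it by a copy of a part of the signal. The underlying fact, that identically distributed summands have linear conditional means, is classical; see [18] for its role in estimation.

**Lemma 5.1** *Let $K\ge1$, and let $s,h_0,\dots,h_K$ be finitely valued random vectors in $\mathbb C^{mN}\times\mathbb C^{nN}$. Suppose that, given $s$, the $h_i$ are independent and identically distributed, with mean zero and a covariance $Q$ that does not depend on $s$. If*

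$$s+h_1+\dots+h_K\in\mathcal S\ \text{ almost surely},\qquad (H\ \ I)\,Q\,(H\ \ I)^*\preceq C, \tag{10}$$

*then $R_{\rm det}\ge\frac K{K+1}\operatorname{Tr}Q_{11}$, where $Q_{11}$ is the leading $mN\times mN$ block of $Q$. This holds for any perturbation set $\mathcal U$.*

**Proof:** Choose $(x,\Delta)$ with $(x,\Delta x)=s+h_1+\dots+h_K$. Let $w=(H\ \ I)h_0+w''$, where $w''$ is independent, has mean zero, and completes the covariance to $C$. Given $(s,h_1,\dots,h_K)$, the pair $(x,\Delta)$ is fixed and $w$ has mean zero and covariance $C$. The average MSE of any $f$ is therefore at most its worst-case MSE in (3).

Let $\bar h$ be the average of $h_0,\dots,h_K$. Then

$$y=(H\ \ I)\big(s+(K+1)\bar h\big)+w'',\qquad (x,\Delta x)=s+(K+1)\bar h-h_0 .$$

By symmetry, $E(h_0\mid s,\bar h,w'')=\bar h$. So the average MSE is at least the mean squared norm of the first $mN$ coordinates of $h_0-\bar h$, which is $\frac K{K+1}\operatorname{Tr}Q_{11}$. □

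In each application, $Q$ will be at most $\sum_j\Phi_jP_j\Phi_j^*$. The second condition in (10) then follows from (9), because $(H\ \ I)\Phi_j=F_jA_j$.

We also need bounded random vectors with covariance $P_j$. Apply Lemma 3.2 to a rank-one decomposition of $P_j$, with the matrices $M$ and $\operatorname{diag}(0,I)$. Since $P_j\preceq Z_j$ and $Z\in\mathcal Z$, we obtain $d_j=(v,u)$ with mean zero and covariance $P_j$, all of whose values satisfy

$$\|v\|_T^2\le q_jNL^2,\qquad \|u\|^2\le q_j\widehat\rho_j^{\,2}\gamma^2 . \tag{11}$$

The vectors $d_j$ are taken independent of $J$.

### 5.1 Known H

**Theorem 5.1** *Consider (1) with $\Delta=0$ and arbitrary $T\succ0$ and $C\succeq0$. Then $R_{\rm lin}\le2R_{\rm det}$.*

**Proof:** Here $u=0$ in (11), so $q_J^{-1/2}\Phi_Jd_J\in\mathcal S$ by Lemma 3.1. This vector has mean zero and covariance $\sum_j\Phi_jP_j\Phi_j^*$. Apply Lemma 5.1 to two independent copies of it, with $s=0$ and $K=1$. This gives $R_{\rm det}\ge D/2=R_{\rm lin}/2$. □

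### 5.2 Unknown H

**Theorem 5.2** *Consider the complex model (1), general or symmetric, with arbitrary $T\succ0$, $C\succeq0$ and perturbation bounds. With $R_{\rm det}$ defined by (3),*

$$R_{\rm det}\le R_{\rm lin}\le\min\left\{2N,\ N+6\sqrt N,\ 3\sqrt\kappa+4\right\}R_{\rm det}.$$

**Proof:** The first inequality is (5). We prove the three upper bounds in turn.

*The bound $2N$.* Fix $j$. List the vectors of a rank-one decomposition of $Z_j-P_j$, followed by those of a rank-one decomposition of $P_j$. Apply Lemma 3.2 to this list with the pair $M,W_j$, and write the result as $z'+z''$ according to the two parts of the list. By Lemma 3.1, $\Phi_j(z'+z'')\in\mathcal S$. Given $z'$, the vector $z''$ has mean zero and covariance $P_j$.

Use Lemma 5.1 with $K=1$ and $s=\Phi_jz'$, drawing $h_0,h_1$ independently from the conditional distribution of $\Phi_jz''$. We obtain

$$D_j\le2R_{\rm det}. \tag{12}$$

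Summing over $j$ proves the first bound.

*The bound $N+6\sqrt N$.* Since $\sum_j\sqrt{q_j}\le\sqrt N$, it suffices to show that

$$D_j\le(1+6\sqrt{q_j})R_{\rm det}. \tag{13}$$

This is trivial if $q_j=0$ and follows from (12) if $q_j>1/9$. Otherwise let $K=\lfloor1/(3\sqrt{q_j})\rfloor$, so that $K\ge1$ and $1/K\le6\sqrt{q_j}$. Let $(v,u)$ be the sum of $(\frac23v_\star,0)$ and $K$ independent copies of $d_j$. By (11) and the triangle inequality,

$$\|v\|_T\le\sqrt NL,\qquad \|v\|\ge\gamma/3,\qquad \|u\|\le\widehat\rho_j\gamma/3 .$$

Hence $\Phi_j(v,u)\in\mathcal S$. Lemma 5.1 gives $D_j\le(1+1/K)R_{\rm det}$, which implies (13).

*The bound $3\sqrt\kappa+4$.* Assume $\kappa<\infty$ and put $\mu=\sqrt\kappa$. Let $R'$ be the value of (2) when $C$ is replaced by $0$, and $R''$ its value when $\mathcal U$ is replaced by $\{0\}$. Let $G'$ and $G''$ be block circulant solutions of these two problems. We first claim that

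$$R'\le R_{\rm det},\qquad R''\le2R_{\rm det}. \tag{14}$$

The second inequality follows from Theorem 5.1, since $0\in\mathcal U$. For the first, Theorem 4.1 with $C=0$ provides a distribution of $(x,\Delta)$ under which every function of $(H+\Delta)x$ has MSE at least $R'$. Add independent zero-mean noise $w$ with covariance $C$. Conditioning on $w$ shows that the average MSE of every estimator is still at least $R'$. This proves (14).

We now combine $G'$ and $G''$. For each $j$, choose an orthonormal eigenbasis of $\widehat G''_j(\widehat G''_j)^*$. Let $\Pi_j$ be the orthogonal projection onto the span of those basis vectors $p$ for which

$$\widehat\rho_j^{\,2}\gamma^2\,\|p^*\widehat G''_j\|^2\le\mu R'. \tag{15}$$

Put $\Pi=\sum_jF_j\Pi_jF_j^*$ and

$$G=\Pi G''+(I-\Pi)G' .$$

Let $\beta=\max_{x\in\mathcal X}\|x-G''Hx\|^2$, so that $\operatorname{Tr}(G''C(G'')^*)=R''-\beta$.

By (15), $\widehat\rho_j^{\,2}\gamma^2\|\Pi_j\widehat G''_j\|_2^2\le\mu R'$. Part 1 of Lemma 3.1 then gives $\|\Pi G''\Delta x\|^2\le\mu R'$ on $\mathcal X\times\mathcal U$. Splitting the bias along $\Pi$ and $I-\Pi$, we obtain

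$$\|x-G(H+\Delta)x\|^2\le\left(\sqrt\beta+\sqrt{\mu R'}\right)^2+R'. \tag{16}$$

To bound the variance, consider a basis vector $p$. If $p$ satisfies (15), then $p^*\widehat G_j=p^*\widehat G''_j$. Otherwise $\widehat\rho_j>0$ and $p^*\widehat G_j=p^*\widehat G'_j$, and part 3 of Lemma 3.1 gives

$$\|p^*\widehat G_j\|^2\le\frac{R'}{\widehat\rho_j^{\,2}\gamma^2}\le\frac1\mu\|p^*\widehat G''_j\|^2 .$$

Since $\mu\ge1$ and $\kappa/\mu=\mu$, in both cases

$$p^*\widehat G_j\widehat C_j\widehat G_j^*p\le\mu\,p^*\widehat G''_j\widehat C_j(\widehat G''_j)^*p .$$

Summing over $p$ and $j$ yields $\operatorname{Tr}(GCG^*)\le\mu(R''-\beta)$. We add this to (16) and use $2\sqrt{\mu\beta R'}\le\mu\beta+R'$ to get

$$R_{\rm lin}\le(\mu+2)R'+\beta+\mu R''\le(\mu+2)R'+(\mu+1)R'' .$$

By (14), the right-hand side is at most $(3\mu+4)R_{\rm det}$. □

### 5.3 Perturbations Without Circulant Structure

If the blocks of $\Delta$ may vary independently, the same estimator is minimax within an absolute constant for every block circulant covariance.

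**Theorem 5.3** *Let $G$ be a block circulant solution of (2) for the general model, and let $\mathcal V$ be the set of all block matrices with $\|\Delta_{k,i}\|\le\rho_{i-k}$. Let $R_{\rm det}(\mathcal V)$ be defined by (3) with $\mathcal V$ in place of $\mathcal U$. Then the worst-case MSE of $Gy$ over $\mathcal X\times\mathcal V$ is at most $72\,R_{\rm det}(\mathcal V)$.*

**Proof:** Put $\rho=\sum_i\rho_i$. By Theorem 5.1 we may assume $\rho>0$. Let $b$ be the largest squared bias of $Gy$ over $\mathcal X\times\mathcal U$. For $x\in\mathcal X$ and $\Delta\in\mathcal V$ we have $\|\Delta x\|\le\rho\gamma$, so $\|G\Delta x\|\le\sqrt b$ by Lemma 3.1. Also $\|x-GHx\|\le\sqrt b$. The worst-case MSE over $\mathcal X\times\mathcal V$ is therefore at most $4R_{\rm lin}$.

For the lower bound, take $s=\Phi_0(\frac23v_\star,0)$ and $h=\Phi_Jd_J/(3\sqrt{q_J})$, and write $s+h=(x,u)$. By (11), for every $k$,

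$$\|x_k\|_T\le L,\qquad \|x_k\|\ge\frac{\gamma}{3\sqrt N},\qquad \|u_k\|\le\frac{\rho\gamma}{3\sqrt N}.$$

The blocks $\Delta_{k,i}=(\rho_{i-k}/\rho)\,u_kx_i^*/\|x_i\|^2$ thus define a matrix in $\mathcal V$ with $\Delta x=u$. Lemma 5.1 with $K=1$ gives $R_{\rm det}(\mathcal V)\ge D/18=R_{\rm lin}/18$. □

We do not claim that the constants $2$ and $72$, or the constant $7$ obtained for $\kappa=1$, are the best possible.

## 6 Examples

### 6.1 Known H and Gaussian Noise

We first show that Theorem 5.1 fails, with any constant, if the noise is required to be Gaussian. It therefore cannot be obtained from Gaussian lower bounds such as those of [7, 8]. The example transfers the known weakness of linear estimators on $\ell_1$ balls [6] to the circulant model, and uses a polyhedral estimator [19].

Let $m=n=T=L=1$, $H=I$, $\Delta=0$, $N=3^p$ and $\Lambda=\{1,3,\dots,3^{p-1}\}$. Let $\widehat C_j=N/p$ for $j\in\Lambda$, and $\widehat C_j=0$ otherwise. Testing a circulant solution of (2) on the inputs $F_j\sqrt N$, $j\in\Lambda$, gives

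$$R_{\rm lin}\ge\frac Np\sum_{j\in\Lambda}\left(|1-\widehat G_j|^2+|\widehat G_j|^2\right)\ge\frac N2 .$$

Write $c_j(h)=F_j^*h/\sqrt N$. If $c_j(h)=0$ outside $\Lambda$, then Sidon's inequality holds:

$$\sum_j|c_j(h)|\le2\max_k|h_k| .$$

To verify it, pair $h$ with the nonnegative Riesz product $\prod_{j\in\Lambda}(1+\operatorname{Re}(\alpha_j\omega^{jk}))$, where $\alpha_j$ is the phase of $c_j(h)$. Balanced ternary expansions are unique modulo $3^p$, so this product has mean $1$ and coefficient $\alpha_j/2$ at each $j\in\Lambda$.

Let $f(y)$ minimize $\max_{j\in\Lambda}|c_j(f-y)|$ over those $f\in\mathcal X$ with $c_j(f)=c_j(y)$ outside $\Lambda$. We choose the minimizer of least norm, and put $f=0$ if there is no feasible point. The true input is almost surely feasible, so $h=f-x$ satisfies $\sum_j|c_j(h)|\le4$ and $\max_j|c_j(h)|\le2\max_j|c_j(w)|$.

For circular Gaussian noise, the variables $p|c_j(w)|^2$, $j\in\Lambda$, are independent standard exponentials. Their maximum has mean at most $1+\ln p$, and hence

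$$E\|f-x\|^2\le8N\sqrt{(1+\ln p)/p}\qquad\text{for all }x\in\mathcal X .$$

This is $o(R_{\rm lin})$ as $p\to\infty$.

### 6.2 Unknown H

Our second example has two sensors per channel. One is noisy but well calibrated. The other is precise but has an uncertain gain. Since this gain is shared by all channels, a nonlinear estimator can learn it from the data.

For $1\le\kappa<\infty$, let $\Gamma(N,\kappa)$ be the supremum of $R_{\rm lin}/R_{\rm det}$ over all instances of Section 2 with $N$ channels in which every $\widehat C_j$ has condition number at most $\kappa$.

**Theorem 6.1** *For all $N\ge1$ and $1\le\kappa<\infty$,*

$$\tfrac1{30}\min\{N,\sqrt\kappa\}\le\Gamma(N,\kappa)\le7\min\{N,\sqrt\kappa\},$$

*and*

$$N\le\sup_\kappa\Gamma(N,\kappa)\le N+6\sqrt N .$$

*The lower bounds hold already for $m=1$, $n=2$ and block diagonal $H$, $\Delta$ and $C$.*

**Proof:** The upper bounds follow from Theorem 5.2. For the lower bounds, fix $g,t>0$ and take $\sigma>0$ with $\epsilon=t\sigma<1$. Let $T=L=1$ and

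$$H_0=\begin{pmatrix}1\\g\end{pmatrix},\qquad C_0=\sigma^2\begin{pmatrix}1&0\\0&1/\kappa\end{pmatrix},\qquad \rho_0=g\epsilon,$$

with all other $H_i$, $C_i$ and $\rho_i$ equal to zero. Grouping the observations by sensor gives two vectors in $\mathbb C^N$:

$$y'=(1+\delta')x+w',\qquad y''=(g+\delta'')x+w'',\qquad |\delta'|^2+|\delta''|^2\le\rho_0^2 .$$

*Linear estimators.* Let $\widehat G_j=(a_j\ \ b_j)$ be the components of a block circulant solution of (2). Take $x=F_j\sqrt N$, $\delta'=0$ and the worst $\delta''$. The squared bias is

$$N\left(|1-a_j-gb_j|+\epsilon|gb_j|\right)^2\ge N\epsilon^2|1-a_j|^2 .$$

Averaging over $j$ and adding the variance, we obtain

$$R_{\rm lin}\ge\sum_j\left(\epsilon^2|1-a_j|^2+\sigma^2|a_j|^2\right)\ge N\sigma^2\frac{t^2}{1+t^2}. \tag{17}$$

*A nonlinear estimator.* Let $f(y)$ be the Euclidean projection of $y'$ onto

$$\mathcal D=\{y''/(g+\delta):|\delta|\le\rho_0\}.$$

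This set is compact and convex, because $1/(g+\delta)$ ranges over a closed disc. It contains $\tilde x=x+e$, where $e=w''/(g+\delta'')$ satisfies

$$E\|e\|^2\le\nu^2,\qquad \nu=\frac{\sigma\sqrt N}{g\sqrt\kappa\,(1-\epsilon)} .$$

Put $d=f-\tilde x$. Then $d=\eta\tilde x$ for a scalar $\eta$ with $|\eta|\le\eta_0=2\epsilon/(1-\epsilon)$. The projection inequality gives

$$\|d\|^2\le\operatorname{Re}\,d^*(y'-\tilde x)=\operatorname{Re}\,d^*(\delta'x-e+w').$$

Write $w'=w_\parallel+w_\perp$, where $w_\parallel$ is the projection of $w'$ onto the span of the deterministic vector $x$. Then $E\|w_\parallel\|^2\le\sigma^2$ and $d^*w_\perp=\bar\eta\,e^*w_\perp$. Therefore

$$\|d\|^2\le\left(\rho_0\sqrt N+\|e\|+\|w_\parallel\|\right)\|d\|+\eta_0\|e\|\,\|w'\| .$$

The quantity $\alpha^2=E\|d\|^2$ is finite, since $\|d\|\le\eta_0\|\tilde x\|$. By the Cauchy–Schwarz inequality,

$$\alpha^2\le(\rho_0\sqrt N+\nu+\sigma)\alpha+\eta_0\nu\sigma\sqrt N .$$

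The root MSE of $f$ is at most $\alpha+\nu$. These estimates hold for every input, perturbation and noise distribution in (3), so

$$\sqrt{R_{\rm det}}\le\rho_0\sqrt N+2\nu+\sigma+\left(\eta_0\nu\sigma\sqrt N\right)^{1/2}. \tag{18}$$

Now choose $g^2=2/(t\sqrt\kappa)$ and let $\sigma\to0$, so that $\epsilon$ and $\eta_0$ tend to zero. The right-hand side of (18), divided by $\sigma\sqrt N$, tends to $N^{-1/2}+\sqrt{8t}\,\kappa^{-1/4}$. Together with (17), this gives

$$\Gamma(N,\kappa)\ge\frac{t^2}{1+t^2}\left(N^{-1/2}+\sqrt{8t}\,\kappa^{-1/4}\right)^{-2}.$$

Taking $t=1$ proves the first lower bound, since $2(1+\sqrt8)^2<30$. Letting $\kappa\to\infty$ and then $t\to\infty$ proves the second. □

## A Proof of Lemma 3.1

Parseval's identity gives $\sum_j\|F_j^*x\|_T^2=\sum_k\|x_k\|_T^2\le NL^2$, and hence $\|x\|\le\gamma$. In the general model, $\|\widehat\Delta_j\|\le\widehat\rho_j$ by the triangle inequality. The same argument applies in the symmetric model, where $\widehat\Delta_0=\Delta_0+(N-1)\Delta_1$ and $\widehat\Delta_j=\Delta_0-\Delta_1$ for $j\ne0$. This proves part 1.

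For part 2, every block of $F_jv$ has weighted norm $\|v\|_T/\sqrt N\le L$, so $F_jv\in\mathcal X$. If $u=0$, take $\Delta=0$. Otherwise put

$$\Omega=\frac{uv^*}{\widehat\rho_j\|v\|^2},$$

so that $\|\Omega\|\le1$. In the general model take $\Delta_i=\rho_i\omega^{-ij}\Omega$. In the symmetric model take $\Delta_0=\rho_0\Omega$, with $\Delta_1=\rho_1\Omega$ if $j=0$ and $\Delta_1=-\rho_1\Omega$ if $j\ne0$. In each case $\Delta\in\mathcal U$ and $\widehat\Delta_j=\widehat\rho_j\Omega$, so $\Delta F_jv=F_ju$.

For part 3, let $\|u\|=\widehat\rho_j\gamma$. By part 2, both $\Phi_j(v_\star,u)$ and $\Phi_j(v_\star,-u)$ lie in $\mathcal S$. The corresponding bias vectors have norm at most $\sqrt b$ and differ by $2F_j\widehat G_ju$. Thus $\|\widehat G_ju\|\le\sqrt b$. □

## B Proof of Lemma 3.2

The conclusion is unchanged by an invertible real linear transformation of the pair $(M_1,M_2)$, so we may assume $M_1\succ0$. Suppose that $\xi_1,\dots,\xi_{i-1}$ have been drawn, and put

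$$s=\sum_{k<i}\xi_ke_k,\qquad \alpha_l=e_i^*M_le_i,\qquad \beta_l=s^*M_le_i .$$

Note that $\alpha_1>0$. It suffices to choose $\xi_i$, subject to (6), so that adding $\xi_ie_i$ to $s$ changes the $l$th quadratic form by exactly $\alpha_l$. This means

$$\alpha_l(|\xi_i|^2-1)+2\operatorname{Re}(\beta_l\xi_i)=0,\qquad l=1,2. \tag{19}$$

Choose a complex number $\zeta$ with $|\zeta|=1$ and $\operatorname{Re}((\alpha_1\beta_2-\alpha_2\beta_1)\zeta)=0$. We look for $\xi_i=\zeta t$ with $t$ real. The second equation in (19) is then $\alpha_2/\alpha_1$ times the first, and the first reads

$$t^2+2ct-1=0,\qquad c=\operatorname{Re}(\beta_1\zeta)/\alpha_1 .$$

This equation has one positive and one negative root. Let $t$ take these two values with the probabilities that make its mean zero. The equation then gives $Et^2=1$. Hence (6) and (19) hold, and induction on $i$ completes the proof. □

## C Proof of Lemma 4.1

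We omit the index $j$. If $Z=0$, take $r=0$. Otherwise write $Z=VV^*$ with $V$ of full column rank. After multiplying $V$ on the right by a unitary matrix, we may assume that

$$V^*A^*Y^\dagger AV=\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r),\qquad \theta_1\ge\dots\ge\theta_r\ge0 .$$

Let $e_i$ be the columns of $V$. By (8), $P=V(I-\Theta)V^*$.

Since $\sum_ia_ia_i^*=AZA^*\preceq Y$, each $a_i$ lies in the range of $Y$. The vectors $b_i=(Y^\dagger)^{1/2}a_i$ are orthogonal and satisfy

$$a_i=Y^{1/2}b_i,\qquad \|b_i\|^2=\theta_i,\qquad \sum_ib_ib_i^*\preceq I .$$

It follows that $\theta_i\le1$, and that $a_i=0$ when $\theta_i=0$. The matrix $\sum_{\theta_i>0}\theta_i^{-1}b_ib_i^*$ is an orthogonal projection, so

$$\sum_{\theta_i>0}\theta_i^{-1}a_ia_i^*\preceq Y=\sum_ia_ia_i^*+\widehat C .$$

This is the second inequality in (9). The first follows from $1-\theta\le\theta^{-1}-1$ for $0<\theta\le1$. □
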